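# Convexity of reachable sets of semilinear parabolic equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The flow of a smooth ordinary differential equation maps small balls onto convex sets. We determine for which $\alpha$ this principle extends to the equation $u_t+(-\Delta)^{\alpha/2}u=f(u)$ in $H^s(\mathbb T^d)$, $s>d/2$, where $f$ is entire and not affine. As long as the solutions exist, the principle holds near every initial state if $\alpha<1$. If $\alpha=1$, it holds near constant states and may fail elsewhere. If $\alpha>1$, no closed ball has a convex reachable set at any positive time. In that case, for every set of initial states with nonempty interior and uniformly bounded trajectories, a Baire generic point of the closed convex hull of the reachable set cannot be reached from any state in any positive time. We prove the latter result for a general class of scalar equations with analytic nonlinearity. We also prove it for the periodic Navier–Stokes equations in two and three dimensions, without force and for almost every amplitude of any given steady force.

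## 1 Introduction

Verification and controller synthesis commonly rest on enclosures of the set of states that a system can occupy at a given time. Such enclosures are much easier to obtain when that set is convex, since it can then be recovered from its supporting half-spaces.

For a smooth ordinary differential equation (ODE), convexity can always be arranged by shrinking the set of initial states. Zampieri and Gorni [2] have shown that $C^{1,1}$-diffeomorphisms of $\mathbb R^n$ map small balls onto convex sets, and Polyak [3] has proved the same for submersions between Hilbert spaces; see [4, 5] for Banach spaces. Reißig [1] has given a necessary and sufficient condition. He has deduced that an ODE in a Hilbert space takes a ball of radius $r$ to a convex set at time $t$ if
$$
rM_2\int_0^t e^{(2\lambda_+-\lambda_-)\tau}\,d\tau\le 1, \tag{1}
$$
where $M_2$ is a Lipschitz constant of the Jacobian of the right hand side and $[\lambda_-,\lambda_+]$ contains its numerical range. He has also shown that this bound is sharp. Weber and Reissig [6] have extended the theory to strong convexity, and Lew, Bonalli and Pavone [7] have described convex hulls of reachable sets of ODEs with disturbances.

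The dimension of the state space does not enter (1). Damping does, and it works against convexity. For a parabolic equation $\lambda_-=-\infty$, the time-$t$ map is compact, and none of the above results applies. Is this a shortcoming of the method, or is convexity really lost?

We answer this question for
$$
u_t+(-\Delta)^{\alpha/2}u=f(u)\qquad\text{in }H^s(\mathbb T^d),\quad s>d/2, \tag{2}
$$
where $f$ is entire and not affine. Fix $t>0$ and consider initial states whose solutions exist up to time $t$.

- If $0<\alpha<1$, all sufficiently small balls about any such state have convex reachable sets.
- If $\alpha=1$, the same is true near constant states. An example shows that arbitrarily small balls elsewhere may have nonconvex reachable sets.
- If $\alpha>1$, no closed ball has a convex reachable set, whatever its center and radius.

For $\alpha>1$ we prove much more. The initial set may be any set with nonempty interior and uniformly bounded trajectories. A Baire generic point of the closed convex hull of its reachable set then has no past: it is not attained by any solution at any positive time. This requires only a real analytic, nonaffine $f$. It holds equally for scalar reaction–diffusion equations on smooth bounded domains of any dimension, with Neumann conditions or, if $f(0)=0$, Dirichlet conditions. We obtain the same conclusion for the periodic Navier–Stokes equations, unforced or with almost every multiple of a given steady force.

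The position of the threshold is easy to guess. A quadratic term turns a mode of frequency $k$ into one of frequency $2k$ that decays like $e^{-2t|k|^\alpha}$, whereas a free mode of frequency $2k$ decays like $e^{-t|2k|^\alpha}$. This observation is of little help at a general state or on a general domain, and our proof compares metric entropies instead. Reachable sets have small entropy. If a reachable set is convex, its differences are, in a quantitative sense, closed under multiplication. Polynomials in $d$ independent functions then force the entropy to be large.

Earlier work on the range of parabolic time-$t$ maps concerns backward uniqueness and density [8, 9]. States reachable by means of controls are studied in [10], and Kolmogorov widths of related sets in [11, 12]. To our knowledge, the convexity question has not been settled before. We borrow the exponential weights of Foias and Temam [13], a covering argument from the theory of attractors [14], the multilinear interpolation of Lions and Peetre [15], and the counting of polynomials used for the entropy of analytic functions [16].

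Section 2 fixes the setting. Section 3 contains the entropy theorem on which the nonconvexity proof rests. Sections 4 and 5 treat dissipation of order at most one and greater than one, respectively. Section 6 is devoted to the Navier–Stokes equations.

## 2 Preliminaries

Throughout, $X$ is a real Banach space with closed unit ball $B$, and $\psi$ stands for a linear functional on $X$ of norm at most $1$. Balls have positive radius. The letter $c$ denotes positive constants that may change from line to line and never depend on $\psi$.

The *entropy* $\mathcal H(S,\varepsilon)$ of $S\subseteq X$ is the natural logarithm of the least number of sets of diameter at most $\varepsilon$ that cover $S$. Clearly $\mathcal H(S-S,2\varepsilon)\le2\mathcal H(S,\varepsilon)$. We call $S$ *$\nu$-thin* if
$$
\mathcal H(S,e^{-L})\le cL^{1+\nu}\qquad\text{for all }L\ge1 .
$$
Such a set is relatively compact. Its subsets, its closure, its homothetic images and $S-S$ are $\nu$-thin as well.

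We use two classical inequalities. The *Landau–Kolmogorov inequality* on a cube reads
$$
\|\phi\|_{C^j}\le c\,\|\phi\|_{C^0}^{1-j/k}\|\phi\|_{C^k}^{j/k},\qquad 0<j<k. \tag{3}
$$
The *two-constants theorem* [17] provides, for each $\delta\in(0,1]$, some $\theta>0$ with the following property. If $\phi$ is holomorphic with $|\phi|\le M$ for $|\zeta|<3/2$, and $|\phi|\le\eta\le M$ on $[-\delta,\delta]$, then $|\phi(\zeta)|\le M^{1-\theta}\eta^\theta$ for $|\zeta|\le1$.

We also need the following criterion.

**Proposition 2.1** (Reißig [1, Sec. 3]). *Let $F$ be a $C^2$-diffeomorphism between open subsets of real Hilbert spaces. Let $\Omega$ be a closed ball in its domain, centered at $x_0$, such that $F(\Omega)$ is closed. Then $F(\Omega)$ is convex iff*
$$
\langle x-x_0,\,F'(x)^{-1}F''(x)h^2\rangle\le1 \tag{4}
$$
*for all $x\in\partial\Omega$ and all unit vectors $h\perp x-x_0$.*

We consider evolution equations
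$$
\dot x+Ax=g(x) \tag{5}
$$
under the following hypotheses.

**(H1)** $A$ is a sectorial operator in a Banach space $X^0$, and $X$ is the fractional power space $X^\beta$ for some $\beta\in[0,1)$. The map $g\colon X\to X^0$ is of class $C^\infty$ and Lipschitz-continuous on bounded sets.

**(H2)** There is $\nu>0$ such that $\mathcal H(e^{-\tau A}B,1/4)\le c\tau^{-\nu}$ for $0<\tau\le1$.

We recall the consequences of (H1) from [18, Secs. 3.3, 3.4]. Equation (5) generates a continuous local semiflow $\varphi$, and solutions can be continued as long as they stay bounded. The set
$$
\mathcal G=\{(t,x)\in\operatorname{dom}\varphi: t>0\}
$$
is open, and $\varphi$ is of class $C^\infty$ on $\mathcal G$. If $g$ is analytic, so is $\varphi$ on $\mathcal G$, jointly with any parameters on which $g$ depends analytically. If two solutions stay in $RB$ on $[0,\tau]$, $\tau\le1$, then variation of constants and Gronwall's inequality give
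$$
\|\varphi(\tau,x)-\varphi(\tau,x')-e^{-\tau A}(x-x')\|\le c_R\,\tau^{1-\beta}\|x-x'\|. \tag{6}
$$

Put $U_t=\{x:(t,x)\in\mathcal G\}$. We say that the *convexity principle holds at* $x_0\in U_t$ if $\varphi(t,\cdot)$ maps all closed balls contained in some neighborhood of $x_0$ onto convex sets. A set $\Omega\subseteq U_t$ is *admissible* at time $t$ if it has nonempty interior and $\varphi$ is bounded on $[0,t]\times\Omega$. The elements of $\mathcal P=\varphi(\mathcal G)$ are the states that *have a past*.

Scalar equations are singled out by a third hypothesis.

**(H3)** $\beta=0$, and $X$ is a Banach algebra of functions on a compact metric space $\Sigma$, possibly without unit, continuously embedded in $C(\Sigma)$. Further, $g(x)=f\circ x$ with $f\in C^\infty(\mathbb R)$. Finally, $\Sigma$ contains a homeomorphic copy $I$ of $[-1,1]^d$ such that the restrictions to $I$ of the elements of $X$ are dense in $C(I)$.

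If $X$ is a Hilbert space and $A\ge0$ is self-adjoint with compact resolvent, then (H2) holds whenever the number of eigenvalues below $\Lambda$ is $O(\Lambda^\nu)$. Indeed, $e^{-\tau A}B$ lies within distance $1/16$ of the unit ball of the span of the eigenvectors with eigenvalues at most $(\ln16)/\tau$. Hence (2) satisfies (H1)–(H3) with $\nu=d/\alpha$.

A uniformly elliptic second-order operator with smooth coefficients on a smooth bounded domain in $\mathbb R^d$ satisfies the three hypotheses with $\nu=d/2$. Here $\Sigma$ is the closure of the domain. For Neumann conditions $X=C(\Sigma)$; for Dirichlet conditions, $X$ consists of the functions that vanish on the boundary, and $f(0)=0$. Sectoriality and the bound $\|e^{-\tau A}x\|_{C^1}\le c\tau^{-1/2}\|x\|$ are in [19, Sec. 3.1.5]. Rounding function values on a grid of mesh proportional to $\sqrt\tau$ then gives (H2). In all these cases $g$ is analytic if $f$ is real analytic.

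Finally, for (2), every closed ball $\Omega\subseteq U_t$ is admissible. Indeed, $\Omega$ is compact in $H^{s'}$ for $d/2<s'<s$, and the semiflow is continuous in that space too. So the solutions are uniformly bounded in the maximum norm, and hence in $H^s$ by Moser's estimate for $f(u)$ and Gronwall's inequality. The same argument shows that $\varphi(t,\Omega)$ is compact in $H^{s'}$.

## 3 Entropy of convex sets of functions

In this section, $D\subseteq B$ is compact, convex and symmetric. For $0<\sigma\le1$ put
$$
|\psi|_D=\max_{v\in D}\psi v,\qquad
[v]_\sigma=\inf\{M\ge0: |\psi v|\le M|\psi|_D^{\sigma}\text{ for all }\psi\}.
$$
Then $[\cdot]_\sigma$ is a norm with values in $[0,\infty]$, and $\|v\|\le[v]_\sigma$. The norm $[\cdot]_1$ is finite on the linear span of $D$.

**Lemma 3.1.** *(i) If $[v]_\sigma\le1$ and $0<\varepsilon\le1$, then $v\in\varepsilon B+\varepsilon^{1-1/\sigma}D$.*

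*(ii) If $M\ge2$ and $[v]_\sigma\le M\|v\|$ on an $n$-dimensional subspace $V$, then $\mathcal H(D,M^{-4/\sigma})\ge n\ln M$.*

*Proof.* Distinguishing whether or not $|\psi|_D\le\varepsilon^{1/\sigma}$, we find $|\psi|_D^\sigma\le\varepsilon+\varepsilon^{1-1/\sigma}|\psi|_D$. For $\|\psi\|=1$, the right hand side is the support function of the closed convex set in (i). So (i) follows from the Hahn–Banach theorem.

By comparison of volumes, the ball of radius $1/M$ in $V$ contains at least $M^n$ points with mutual distances at least $M^{-2}$. Apply (i) to them with $\varepsilon=M^{-4}\le M^{-2}/4$. After rescaling we obtain as many points of $D$, with mutual distances at least $2\varepsilon^{1/\sigma}$. ∎

The next result says that a thin convex set with dense span cannot come close to being stable under multiplication.

**Theorem 3.2.** *Let $X$, $\Sigma$ and $I$ be as in (H3), and let $D$ be $\nu$-thin with dense linear span. Let $p\ge2$ and $0<\theta\le1$, and let $a\in C(\Sigma)$ not vanish identically on $I$. Assume that*
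$$
\Pi(v_1,\dots,v_p)=a\,v_1\cdots v_p
$$
*is a bounded $p$-linear map $X^p\to X$ and that $[\Pi(\cdot)]_\theta$ is bounded on $D^p$. Then*
$$
p^{\,d-\nu}\,\theta^{\,1+\nu}\le1 .
$$

*Proof.* Fix $\kappa\in(0,1)$. We first show that, with $c_1\ge1$ independent of $\sigma\in(0,1]$,
$$
[\Pi(v_1,\dots,v_p)]_{\kappa\theta\sigma}\le c_1[v_1]_\sigma\cdots[v_p]_\sigma . \tag{7}
$$
Let $[v_i]_\sigma\le1$. Apply Lemma 3.1(i) with $\varepsilon=2^{-n}$ and take differences of successive approximations, starting from $0$. This gives
$$
v_i=\sum_{n\ge1}v_i^{(n)},\qquad \|v_i^{(n)}\|\le3\cdot2^{-n},\qquad v_i^{(n)}\in2\cdot2^{n(1/\sigma-1)}D .
$$
For $z=\Pi(v_1^{(n_1)},\dots,v_p^{(n_p)})$ and $N=n_1+\dots+n_p$, the two assumptions on $\Pi$ yield
$$
|\psi z|\le c\,2^{-N}\min\{1,\,2^{N/\sigma}|\psi|_D^\theta\}\le c\,2^{-(1-\kappa)N}|\psi|_D^{\kappa\theta\sigma},
$$
because $\min\{1,x\}\le x^{\kappa\sigma}$. Summation over $n_1,\dots,n_p$ proves (7).

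Replace $I$ by a subcube on which $a$ has no zero, and let $\xi\in[-1,1]^d$ be coordinates on it. By density, the span of $D$ contains functions $v_0,\dots,v_d$ such that, on $I$,
$$
v_0\ge\tfrac12,\qquad |v_i/v_0-\xi_i|\le\tfrac12\quad(1\le i\le d).
$$
The image of $w=(v_1,\dots,v_d)/v_0$ contains $[-\frac12,\frac12]^d$. Indeed, for $\eta$ in that cube, the map $\xi\mapsto\eta+\xi-w(\xi)$ has a fixed point by Brouwer's theorem.

Let $j\ge1$ and put $m=p^j$, $\ell=(m-1)/(p-1)$ and $\sigma=(\kappa\theta)^j$. By (7) and induction on $j$, every product $a^\ell v_{i_1}\cdots v_{i_m}$ lies in $X$ and satisfies
$$
[a^\ell v_{i_1}\cdots v_{i_m}]_\sigma\le c_1^\ell\max_i[v_i]_1^m .
$$
Let $P$ be a homogeneous polynomial of degree $m$ in $d+1$ variables, let $|P|$ be the sum of the moduli of its coefficients, and put $z=a^\ell P(v_0,\dots,v_d)$. Then $[z]_\sigma\le c^m|P|$, where from now on $c$ is independent of $j$. The classical coefficient bound for polynomials on a cube gives
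$$
|P|\le c^m\max_{\eta\in[-1/2,1/2]^d}|P(1,\eta)|\le c^m\max_I|z|\le c^m\|z\| .
$$
So these $z$ form a space of dimension $\binom{m+d}{d}\ge m^d/d!$ on which $[z]_\sigma\le c^m\|z\|$.

Lemma 3.1(ii) and the thinness of $D$ now imply $m^{d+1}\le c(m/\sigma)^{1+\nu}$, that is,
$$
\big(p^{\,d-\nu}(\kappa\theta)^{1+\nu}\big)^j\le c .
$$
Let $j\to\infty$, and then $\kappa\to1$. ∎

## 4 Convexity of reachable sets

In this section we consider (2) with $0<\alpha\le1$. Thus $X=H^s(\mathbb T^d)$ and $A=(-\Delta)^{\alpha/2}$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$. Let $X_\tau=e^{-\tau A}X$, with the Hilbert norm $\|u\|_\tau=\|e^{\tau A}u\|$. Let $c_0$ be such that $\|uv\|\le c_0\|u\|\|v\|$ for complex-valued $u,v\in H^s$. For an entire function $f(z)=\sum a_nz^n$ with real coefficients, put $f_+(z)=\sum|a_n|z^n$.

**Theorem 4.1.** *Let $0<\alpha\le1$ and $t>0$, and let $f$ be entire. There is an open set $V_t\subseteq U_t$ with the following properties.*

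*(i) $V_t$ contains the constant functions in $U_t$, and $V_t=U_t$ if $\alpha<1$.*

*(ii) $F=\varphi(t,\cdot)$ is an analytic diffeomorphism of $V_t$ onto an open subset of $X_t$.*

*(iii) A closed ball $\Omega\subseteq V_t$ has a convex reachable set $F(\Omega)$ iff (4) holds. In particular, the convexity principle holds at every point of $V_t$.*

*Proof.* For $0<N\le\infty$ put $m(k)=\min\{|k|,N\}^\alpha$. Let $\|u\|_{\tau,N}$ be the $H^s$-norm of the function with Fourier coefficients $e^{\tau m(k)}\hat u(k)$. Since $(1+x)^\alpha\le1+\alpha x^\alpha$ on $[0,1]$, we have $m(k+l)\le m(k)+\alpha m(l)$ whenever $|l|\le|k|$. The $H^s$-norm is monotone in the moduli of the Fourier coefficients, so
$$
\|uv\|_{\tau,N}\le c_0\|u\|_{\tau,N}\|v\|_{\tau,N}, \tag{8}
$$
$$
\|uv\|_{\tau,N}\le c_0\big(\|u\|_{\tau,N}\|v\|_{\alpha\tau}+\|u\|_{\alpha\tau}\|v\|_{\tau,N}\big). \tag{9}
$$

Consider the ODE
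$$
\dot w=\tilde g(\tau,w):=e^{\tau A}f(e^{-\tau A}w) \tag{10}
$$
in $X$. By (8) with $N=\infty$, the power series of $\tilde g(\tau,\cdot)$ converges on bounded subsets of the complexification of $X$, uniformly in $\tau\ge0$. Each term is continuous in $\tau$ if $w$ is a trigonometric polynomial, so $\tilde g$ is continuous.

Let $V_t$ be the open set of initial values for which the solution of (10) exists on $[0,t]$. The Picard iteration, forward and backward in time, shows that $\Phi\colon w(0)\mapsto w(t)$ is an analytic diffeomorphism of $V_t$ onto an open subset of $X$. If $w$ solves (10), then $e^{-\tau A}w(\tau)$ solves (2). Hence $V_t\subseteq U_t$ and $F=e^{-tA}\Phi$ on $V_t$, which proves (ii). The set $F(\Omega)$ is compact in $H^{s'}$ and thus closed in $X_t$. So (iii) follows from Proposition 2.1 and the local boundedness of $F'^{-1}F''$.

Spatially constant solutions of (2) also solve (10). It remains to show $U_t\subseteq V_t$ for $\alpha<1$. Let $u$ solve (2) on $[0,t]$, and call $\sigma>0$ *good* if
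$$
\sup_{0\le\tau\le t}\|u(\tau)\|_{\min\{\tau,\sigma\}}<\infty .
$$
Since $u$ is bounded in $X$, the solutions of (10) with initial values in $u([0,t])$ are bounded on a common interval $[0,\delta]$. So $\delta$ is good.

Assume that $\alpha\sigma$ is good, and put $\rho(\tau)=\min\{\tau,\sigma\}$. From (8) and (9) we obtain by induction $\|u^n\|_{\rho,N}\le n(c_0\|u\|_{\alpha\rho})^{n-1}\|u\|_{\rho,N}$, and therefore
$$
\|f(u)\|_{\rho,N}\le\|f(0)\|+f_+'(c_0\|u\|_{\alpha\rho})\,\|u\|_{\rho,N}.
$$
Here $\|u(\tau)\|_{\alpha\rho(\tau)}$ is bounded, since $\alpha\rho(\tau)\le\min\{\tau,\alpha\sigma\}$. For finite $N$, the function $E(\tau)=\|u(\tau)\|_{\rho(\tau),N}$ is finite and continuous. As $\rho(\tau)-\rho(\tau')\le\tau-\tau'$ for $\tau'\le\tau$, variation of constants gives
$$
E(\tau)\le\|u(0)\|+c\int_0^\tau(1+E(\tau'))\,d\tau'
$$
with $c$ independent of $N$. Apply Gronwall's inequality and let $N\to\infty$ to see that $\sigma$ is good.

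Since $\alpha<1$, finitely many such steps show that $t$ is good. So the solution $e^{\tau A}u(\tau)$ of (10) cannot blow up on $[0,t]$. ∎

The proof also gives a radius that can be read off from $f$. Let $f(0)=0$, and assume that the solution of $\dot z=f_+(z)$, $z(0)=c_0(\|x_0\|+r)$, exists on $[0,t]$. Then $c_0\|w\|\le z$ for all solutions of (10) that start in the closed ball of radius $r$ about $x_0$. As in [1, Sec. 4],
$$
F'^{-1}F''h^2=\int_0^tW^{-1}D_2^2\tilde g(\tau,w)(Wh)^2\,d\tau ,
$$
where $W$ is the fundamental solution of the variational equation of (10). Hence the reachable set from that ball is convex, for every $\alpha\le1$, if
$$
c_0\,r\,f_+''(z(t))\int_0^te^{3\tau f_+'(z(t))}\,d\tau\le1 .
$$

For $\alpha=1$, the restriction to a subset of $U_t$ cannot be removed.

**Example 4.2.** Let $d=\alpha=1$, $f(u)=u^2-\frac53u$ and $t>\ln2$. The Poisson kernel $\bar u=\sum_k2^{-|k|}e^{ik\xi}$, familiar as a periodic Benjamin–Ono wave, is an equilibrium, because $\bar u^2$ has the Fourier coefficients $2^{-|k|}(|k|+\frac53)$. For initial values in the segment $S=[0,1]\bar u$, the Picard iterates of $\dot u+(A+\frac53)u=u^2$, started from $0$, have nonnegative Fourier coefficients that increase and are bounded by those of $\bar u$. So $S\subseteq U_t$. We claim that the convexity principle fails at some point of $S$.

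Both $F=\varphi(t,\cdot)$ and $F'(x)$ are injective. Indeed, if $\varphi(\cdot,x)-\varphi(\cdot,x')$ or $D_2\varphi(\cdot,x)h$ vanishes at time $t$, it vanishes afterwards, hence on $(0,t]$ by analyticity, and hence at $0$.

Suppose the claim is false. Then there is $r>0$ such that all closed balls of radius at most $r$ that meet $S$ have convex images. Let $x\in S$, $\|h\|=1$ and $0<\varepsilon<r$. There is a unique $y$ with
$$
2F(y)=F(x+\varepsilon h)+F(x-\varepsilon h),
$$
and $y$ lies in every closed ball of radius at most $r$ that contains $x\pm\varepsilon h$. Write $y=x+\lambda h+z$ with $z\perp h$. The ball of radius $\varepsilon$ about $x$ gives $\|y-x\|\le\varepsilon$. If $z\neq0$, the ball of radius $r$ about $x-\sqrt{r^2-\varepsilon^2}\,z/\|z\|$ gives $\|z\|\le\varepsilon^2/r$. By Taylor's formula,
$$
F'(x)(\lambda h+z)+O(\|y-x\|^2)=\tfrac12\varepsilon^2F''(x)h^2+o(\varepsilon^2),
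$$
so $\lambda=O(\varepsilon^2)$. Divide by $\varepsilon^2$ and pass to a weak limit. We find that $\Gamma=F'(x)^{-1}F''(x)$ is a well-defined symmetric bilinear map and that
$$
\Gamma h^2=\gamma(h)h+O(\|h\|^2),\qquad\gamma(h)\in\mathbb R .
$$
From here on, all bounds are uniform in $x\in S$ and $h$.

Let $e=\bar u/\|\bar u\|$, and let $h\perp e$ be a unit vector. On $S$, the maps $F'$ and $F''$ are bounded and $\|F'(x)e\|$ is bounded below. Applying $F'(x)$ to $\Gamma e^2$ therefore shows $\gamma(e)=O(1)$. Put $\gamma_\pm=\gamma(e\pm h)$. The inner product of $\Gamma(e+h)^2+\Gamma(e-h)^2=2\Gamma e^2+2\Gamma h^2$ with $e$ gives $\gamma_++\gamma_-=O(1)$. Hence
$$
4\Gamma(e,h)=(\gamma_+-\gamma_-)e+O(1),
$$
and another application of $F'(x)$ gives $\gamma_+-\gamma_-=O(1)$.

So $\Gamma(\bar u,\cdot)$ is bounded uniformly on $S$, and $\chi(\sigma)=\psi F'(\sigma\bar u)$ satisfies $\|\chi'\|\le c\|\chi\|$. Consequently,
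$$
|\psi\bar u|=|\psi(F(\bar u)-F(0))|\le c\|\psi F'(0)\|\le c\|\psi e^{-tA}\| .
$$
Taking for $\psi$ a multiple of the $k$th cosine coefficient, we obtain $2^{-k}\le ce^{-tk}$ for all $k$. This contradicts $t>\ln2$.

## 5 Nonconvexity of reachable sets

We return to (5) and assume (H1) and (H2) throughout this section. Given $t>0$ and an admissible set $\Omega$, we write
$$
K=\varphi(t,\Omega),\qquad C=\overline{\operatorname{conv}}\,K .
$$
For $R>0$, let $S(t,R)$ be the set of all $\varphi(t,x)$ for which $\|\varphi(\cdot,x)\|\le R$ on $[0,t]$. Thus $K\subseteq S(t,R)$ for large $R$.

**Lemma 5.1.** *The set $S(t,R)$ is $\nu$-thin, and its closure equals $\varphi(t/2,Q)$ for some compact $Q\subseteq U_{t/2}$.*

*Proof.* Let $\tau=t/n\le1$, with $n$ so large that $c_R\tau^{1-\beta}\le1/8$ in (6). Let $S_i$ be the set of values at time $i\tau$ of the solutions that stay in $RB$ on $[0,t]$. If $E\subseteq S_i$, $i<n$, has diameter at most $\rho$ and $x'\in E$, then
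$$
\varphi(\tau,E)\subseteq\varphi(\tau,x')+\rho e^{-\tau A}B+\tfrac\rho8B .
$$
By (H2), this set is covered by $\exp(c\tau^{-\nu})$ sets of diameter at most $\rho/2$. After $n$ steps we have $\mathcal H(S(t,R),2^{1-n}R)\le cn^{1+\nu}$, which proves thinness.

Let $Q$ be the closure of the set of values of the same solutions at time $t/2$. It is compact by what we have just shown. By continuity, solutions starting in $Q$ stay in $RB$ for as long as they exist in $[0,t/2]$. So they exist on that whole interval, and the second assertion follows. ∎

In particular, $\overline K\subseteq\mathcal P$, and $C$ is compact. We apply the notation of section 3 to a positive multiple $D\subseteq B$ of $C-C$.

**Lemma 5.2.** *If $C\cap\mathcal P$ is not meager in $C$, then $C$ is $\nu$-thin. Moreover, there are $y\in C$, $\varepsilon\in(0,1]$, $t'>0$ and a compact set $Q\subseteq U_{t'}$ such that*
$$
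C':=y+\varepsilon(C-y)\subseteq\varphi(t',Q).
$$

*Proof.* The closures of the sets $S(1/j,j)$, $j\ge1$, cover $\mathcal P$. So one of them contains a neighborhood in $C$ of some $y\in C$. It then contains $C'$ for small $\varepsilon$, and Lemma 5.1 applies. ∎

The next lemma shows that a functional which is almost constant on $K$ is almost constant along all solutions.

**Lemma 5.3.** *Let $g$ be analytic and $y_0\in K$. For every compact subset of $\mathcal G$ there are $c$ and $\theta\in(0,1]$ such that*
$$
|\psi(\varphi(\tau,x)-y_0)|\le c\,|\psi|_D^\theta \tag{11}
$$
*for all $(\tau,x)$ in that subset and all $\psi$. Further, the span of $D$ is dense in $X$.*

*Proof.* The set $\mathcal G$ is connected: we may decrease $\tau$ at will, and for small $\tau$ we may move $x$ along any given segment. Let $\mathcal G_0$ be the open set of those points of $\mathcal G$ near which (11) holds for some $c$ and $\theta$. If $x$ is an interior point of $\Omega$ and $\delta>0$ is small, then $\varphi$ maps a neighborhood of $(t+\delta,x)$ into $K$. So $\mathcal G_0\ne\emptyset$.

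Let $z\in\mathcal G$ be a limit point of $\mathcal G_0$. For some $\rho>0$, the map $\varphi$ has a bounded holomorphic extension to the complex ball of radius $4\rho$ about $z$. Choose $z_1\in\mathcal G_0$ with $\|z_1-z\|<\rho$. For real $z'$ with $\|z'-z\|<\rho$, the functions
$$
\zeta\mapsto\psi\big(\varphi(z_1+\zeta(z'-z_1))-y_0\big)
$$
are holomorphic and uniformly bounded for $|\zeta|<3/2$. They are bounded by $c|\psi|_D^\theta$ on a real interval about $0$ that does not depend on $z'$ or $\psi$. The two-constants theorem at $\zeta=1$ shows $z\in\mathcal G_0$. Hence $\mathcal G_0=\mathcal G$, and compactness gives (11).

If $|\psi|_D=0$, then $\psi\circ\varphi$ is constant on $\mathcal G$. Letting $\tau\to0$, we see that $\psi$ is constant on $X$, so $\psi=0$. ∎

We can now prove our main result.

**Theorem 5.4.** *Assume (H1)–(H3) with $\nu<d$. Let $f$ and $g$ be real analytic, and let $f$ not be affine. Then, for every $t>0$ and every admissible $\Omega$, the states that have a past form a meager subset of $C$. In particular, neither $K$ nor $\overline K$ is convex.*

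*Proof.* The second assertion follows from the first by Baire's theorem, since $\overline K\subseteq\mathcal P$. Suppose the first is false, and take $C'$, $t'$ and $Q$ from Lemma 5.2. Then $D$ is $\nu$-thin, and $C'-C'$ is a positive multiple of $D$. By Lemma 5.3, $D$ has dense span.

1.) Choose $\delta>0$ with $[t',t'+\delta]\times Q\subseteq\mathcal G$. Each derivative $\partial_\tau^j\varphi(\tau,y)$ is then bounded on $[0,\delta]\times C'$. Lemma 5.3 provides $\theta>0$ with
$$
|\psi(\varphi(\tau,y)-y_0)|\le c|\psi|_D^\theta\qquad(0\le\tau\le\delta,\ y\in C'). \tag{12}
$$
Put $T_j(y)=\partial_\tau^j\varphi(\tau,y)|_{\tau=0}$. From (3) with $k=2j$ we obtain
$$
\sup_{y\in C'}\,[T_j(y)]_{\theta/2}<\infty\qquad\text{for every }j\ge1. \tag{13}
$$
Since $A$ is closed, we may differentiate (5) with respect to time. This gives $T_j(y)\in\operatorname{dom}A$ and
$$
T_{j+1}(y)=-AT_j(y)+\partial_\tau^j\,g(\varphi(\tau,y))\big|_{\tau=0},\qquad T_0(y)=y. \tag{14}
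$$

We shall verify the hypotheses of Theorem 3.2 with the exponent $\theta/4$ for arbitrarily large $p$. As $\nu<d$ and $\theta$ does not depend on $p$, this is a contradiction.

Given $y_1\in C'$ and $v_1,\dots,v_p\in C'-y_1$, convexity ensures that
$$
y(s)=y_1+s_1v_1+\dots+s_pv_p\in C'\qquad\text{for }s\in[0,1/p]^p .
$$
Every element of $C'-C'$ is a difference of two elements of $C'-y_1$. By multilinearity, it therefore suffices to bound $[\Pi(v_1,\dots,v_p)]_{\theta/4}$ for such $v_i$.

2.) Assume that $f$ is not a polynomial, and let $p\ge2$ and $\xi_0\in I$. Since $D$ has dense span, the values $y(\xi_0)$, $y\in C'$, fill a nondegenerate interval. So we may choose $y_1\in C'$ with $f^{(p)}(y_1(\xi_0))\ne0$. Put $a=f^{(p)}\circ y_1$. Then $\Pi=g^{(p)}(y_1)$ is bounded.

The operator $A=g-T_1$ and each derivative of $g$ are bounded on $C'$. Hence the functions
$$
\phi(s)=\psi T_1(y(s))=\psi\big(g(y(s))-Ay(s)\big)
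$$
are bounded in $C^{2p}$, uniformly in $\psi$ and the $v_i$. Since $Ay(s)$ is affine in $s$, we have $\partial_1\cdots\partial_p\phi(0)=\psi\Pi(v_1,\dots,v_p)$. The required bound follows from (13) and (3).

3.) Assume that $f$ is a polynomial with leading term $a_qu^q$, $q\ge2$, and let $y_1\in C'$ be arbitrary. Put $p_j=j(q-1)+1$. We claim that $T_j(y(s))$ is a polynomial in $s$ of degree at most $p_j$, whose homogeneous part of degree $p_j$ is
$$
a_q^j\,p_0\cdots p_{j-1}\,(s_1v_1+\dots+s_pv_p)^{p_j}. \tag{15}
$$

This is clear for $j=0$. Suppose it holds up to $j$. The coefficients of a polynomial of given degree on a cube are fixed linear combinations of finitely many of its values. So the coefficients of $T_j(y(s))$ lie in $\operatorname{dom}A$, and $AT_j(y(s))$ is a polynomial of degree at most $p_j<p_{j+1}$.

By the chain rule, the last term in (14) is a sum of terms $f^{(i)}(y)T_{j_1}\cdots T_{j_i}$ with $j_1+\dots+j_i=j$. Each has degree at most $(q-i)+j(q-1)+i=p_{j+1}$. Thus the parts of top degree obey the recursion for the time derivatives of solutions of $\dot u=a_qu^q$, and these derivatives are given by (15).

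Now take $p=p_j$ with $j$ large. The coefficient of $s_1\cdots s_p$ in $T_j(y(s))$ is a fixed nonzero multiple of $v_1\cdots v_p$. By (13), it is bounded in $[\cdot]_{\theta/2}$, and so in $[\cdot]_{\theta/4}$. This is the required bound, with $a=1$. ∎

For (2), the condition $\nu<d$ means $\alpha>1$. Together with section 4, this gives the result announced in the introduction.

**Corollary 5.5.** *Consider (2) with $f$ entire and not affine, and let $t>0$.*

*(i) If $\alpha<1$, the convexity principle holds at every point of $U_t$.*

*(ii) If $\alpha=1$, it holds on a neighborhood of the constant functions in $U_t$, but in general not on all of $U_t$.*

*(iii) If $\alpha>1$, no admissible set, and in particular no closed ball in $U_t$, has a convex reachable set.*

We add three remarks. First, under the hypotheses of Theorem 5.4, no convex set contains one reachable set and is contained in another, provided that both initial sets are admissible. The first of these may be arbitrarily small, the second arbitrarily large, and the two positive times need not agree.

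Second, closed Hausdorff limits of convex sets are convex. So if the reachable sets of a sequence of discretizations converge to $K$, all but finitely many of them are nonconvex.

Third, Theorem 5.4 does not extend to all systems. Consider $u_t=\Delta u$, $v_t=\frac12\Delta v+u^2$ on the torus. Since $\frac12|k+l|^2\le|k|^2+|l|^2$, the analogue of (10) is again an ODE, and small balls have convex images.

For balls with a regular center, nonconvexity does not depend on analyticity.

**Theorem 5.6.** *Assume (H1)–(H3) with $\nu<d$. Let $X$ be a Hilbert space and $A\ge0$ be self-adjoint with compact resolvent. Let $f\in C^\infty(\mathbb R)$ be affine on no open interval. If $\Omega$ is an admissible closed ball with center $x_0\in\operatorname{dom}A$, then $K$ is not convex.*

*Proof.* We use backward uniqueness [8]: a solution of $\|\dot w+Aw\|\le c\|w\|$ that vanishes at some time vanishes at all earlier times. Applied to differences of solutions, it shows that each $\varphi(\tau,\cdot)$ is injective. Applied to the adjoint variational equation, it shows that $D_2\varphi(t,x_0)$ has dense range. So $D$ has dense span.

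Let $r$ be the radius of $\Omega$, and put $y_0=\varphi(t,x_0)$. Solutions $u$ starting in $\Omega$ satisfy $\|g(u)-Ax_0\|\le c_1$ on $[0,t]$. Let $\pi$ be the spectral projection of $A$ for $[0,\Lambda]$, where $\frac34\Lambda r>c_1$. Then $\pi\dot u$ is uniformly bounded, and $w=u-x_0$ satisfies
$$
\tfrac12\tfrac{d}{d\tau}\|w\|^2\le-\Lambda(\|w\|^2-\|\pi w\|^2)+c_1\|w\| .
$$
The right hand side is negative if $\|w\|\ge r$ and $\|\pi w\|\le r/2$. Hence there is $\delta>0$ such that $u$ stays in $\Omega$ on $[0,\delta]$ whenever $\|\pi w(0)\|\le r/4$.

Next, let $x_n\in\Omega$ and $\varphi(t,x_n)\to y_0$. For $0<\tau<t$, the sequence $\varphi(\tau,x_n)$ is relatively compact by Lemma 5.1. By injectivity, its only possible limit point is $\varphi(\tau,x_0)$. Since $\tau$ is arbitrary and $\pi\dot u$ is bounded, $\pi x_n\to\pi x_0$.

Suppose now that $K$ is convex. Then $D$ is $\nu$-thin. By the two preceding paragraphs, for small $\varepsilon$ the set $C'=y_0+\varepsilon(K-y_0)\subseteq K$ satisfies $\varphi([0,\delta]\times C')\subseteq K$. So (12) holds with $\theta=1$. All time derivatives of $\varphi$ are bounded on $[0,\delta]\times C'$ by Lemma 5.1, after decreasing $\delta$ if necessary.

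Repeat steps 1 and 2 of the proof of Theorem 5.4 with $j=1$ and $p=2$, this time using (3) with large $k$. The assumption on $f$ permits the choice of $y_1$. We find that $[g''(y_1)(\cdot,\cdot)]_\theta$ is bounded on $(C'-C')^2$, and by continuity on $D^2$, for every $\theta<1$. Theorem 3.2 gives $2^{d-\nu}\le1$, a contradiction. ∎

## 6 Application

We apply the entropy method to the Navier–Stokes equations
$$
u_t-\Delta u+u\cdot\nabla u+\nabla p=\lambda b,\qquad\operatorname{div}u=0 \tag{16}
$$
on $\mathbb T^d$, $d\in\{2,3\}$, with the viscosity scaled to $1$. All vector fields are divergence-free and have mean zero. The force $b\in L^2$ is independent of time, and $\lambda\in\mathbb R$.

Take $X^0=H^{-1/2}$ and $X=X^{3/4}=H^1$. Since $u\cdot\nabla v\in L^{3/2}\subseteq H^{-1/2}$ for $u,v\in X$, hypotheses (H1) and (H2) hold with $\nu=d/2$ and analytic $g$. Hypothesis (H3) is not available, and an explicit computation takes the place of Theorem 3.2.

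**Theorem 6.1.** *There is a Lebesgue null set $\mathcal N\subseteq\mathbb R\setminus\{0\}$, depending only on $b$, such that the following holds for all $\lambda\notin\mathcal N$, all $t>0$ and all admissible $\Omega$. The reachable set satisfies $\mathcal H(K,e^{-L})\le cL^{1+d/2}$ for $L\ge1$, whereas its closed convex hull satisfies*
$$
\limsup_{L\to\infty}\ \frac{\mathcal H(C,e^{-L})}{L^3/(\ln L)^2}>0 . \tag{17}
$$
*For $\lambda=0$, the lower limit is positive as well. Consequently, the states that have a past form a meager subset of $C$, and neither $K$ nor $\overline K$ is convex.*

*Proof.* Since $1+d/2<3$, Lemmas 5.1 and 5.2 reduce the theorem to the lower bounds. It suffices to treat $|\lambda|\le\Lambda$ for an arbitrary integer $\Lambda\geq1$. Write $\varphi_\lambda$ for the semiflow, and choose $t_0\in(0,1]$ such that $\varphi_\lambda(t_0,0)$ exists for all these $\lambda$.

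1.) For $k\in\mathbb Z^2\setminus\{0\}$, let $E_k$ be the complex planar vector field with vorticity $e^{i(k_1\xi_1+k_2\xi_2)}$. If $d=3$, it is independent of $\xi_3$ and its third component vanishes. Take a suitable multiple of $\|\nabla u\|_{L^2}$ as the norm of $X$, so that the fields $e_k=\operatorname{Re}E_k$, $k_1,k_2\ge1$, are orthonormal. Put
$$
x(z)=z_1E_{(1,0)}+z_2E_{(0,1)}+z_3E_{(1,1)} .
$$
By analyticity, $\varphi_\lambda(t_0,x(z))$ is defined, holomorphic and bounded for small $z\in\mathbb C^3$ and for $\lambda$ in an open rectangle $N\supseteq[-\Lambda,\Lambda]$ symmetric about the real axis. For $k_1,k_2\ge1$, let $W_k(\lambda)$ be the Taylor coefficient of $(-z_1)^{k_1-1}z_2^{k_2-1}z_3$. Then $\|W_k\|\le c^{|k|}$ on $N$.

Fix a real $\lambda$, a time $t$ and an admissible $\Omega$. Lemma 5.3 gives (11) for $\tau=t_0$ and $x=\operatorname{Re}x(z)+\zeta\operatorname{Im}x(z)$, uniformly for small $z$ and $\zeta\in[-1,1]$. The two-constants theorem extends this estimate to $\zeta=i$ with a smaller exponent. Cauchy's estimates then yield $\theta>0$ and $c$ such that
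$$
[\operatorname{Re}W_k(\lambda)]_\theta\le c^{|k|}\qquad(k_1,k_2\ge1). \tag{18}
$$

2.) Let $\lambda=0$. For small data, the holomorphic extension solves the complexified equation, and planar data give planar solutions. In the vorticity equation, two distinct modes $E_q$ and $E_l$ contribute
$$
-\det(q,l)\,\big(|q|^{-2}-|l|^{-2}\big)
$$
times the product of their amplitudes to the time derivative of the amplitude of $E_{q+l}$. So for $z_3=0$ the solution is $e^{-\tau}x(z)$.

Linearize about this solution and expand in powers of $z_1$ and $z_2$. We find $W_k(0)=w_k(t_0)E_k$, where $w_{(1,1)}=e^{-2\tau}$ and, for all other $k$,
$$
\dot w_k+|k|^2w_k=e^{-\tau}\sum_l|\det(k-l,l)|\,(1-|l|^{-2})\,w_l,\qquad w_k(0)=0 .
$$
The sum runs over those $l\in\{k-(1,0),\,k-(0,1)\}$ with $l_1,l_2\ge1$. The factor $-1$ attached to $z_1$ has made the signs of the two terms agree. Every coefficient in the sum is at least $1/2$, and so all $w_k$ are nonnegative.

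Let $m\ge2$, $k\in\{1,\dots,m\}^2$ and $\delta=t_0/(2m^2)$. Then $|k|^2\delta\le1$. If one of the $w_l$ in the sum is at least $\eta$ on $[j\delta,t_0]$, then $w_k\ge\frac12e^{-2}\delta\eta$ on $[(j+1)\delta,t_0]$. Since $k$ is reached from $(1,1)$ in fewer than $2m$ steps,
$$
w_k(t_0)\ge m^{-cm}. \tag{19}
$$

3.) Consider the matrix $J_m(\lambda)$ with entries $\langle e_l,\operatorname{Re}W_k(\lambda)\rangle$, where $k,l\in\{1,\dots,m\}^2$. It extends holomorphically from real $\lambda$ to $N$, with norm at most $c_2^m$. So
$$
v_m=\ln|\det(c_2^{-m}J_m)|
$$
is subharmonic and nonpositive on $N$. The matrix $J_m(0)$ is diagonal, and (19) gives $v_m(0)\ge-cm^3\ln m$.

Every nonpositive subharmonic function $v$ on $N$ satisfies $\int_{-\Lambda}^{\Lambda}v\,d\lambda\ge c\,v(0)$. This follows from the Riesz decomposition [17]: use Harnack's inequality for the harmonic part, and the bound $\int_{-\Lambda}^\Lambda G(\lambda,\zeta)\,d\lambda\le c\,G(0,\zeta)$ on the Green function of $N$ for the potential. By Fatou's lemma,
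$$
\liminf_{m\to\infty}\frac{-v_m(\lambda)}{m^3\ln m}<\infty
$$
for all $\lambda\in[-\Lambda,\Lambda]$ outside a null set. That set does not contain $0$ and does not depend on $t$ or $\Omega$.

4.) Let $\lambda$ lie outside this null set. For infinitely many $m$, and for all $m\ge2$ if $\lambda=0$, at least half of the $m^2$ singular values of $J_m(\lambda)$ exceed $m^{-cm}$. The combinations of the $\operatorname{Re}W_k(\lambda)$ whose coefficient vectors lie in the span of the corresponding right singular vectors form a space $V_m\subseteq X$. By Bessel's inequality and (18),
$$
\dim V_m\ge m^2/2,\qquad [v]_\theta\le m^{cm}\|v\|\quad(v\in V_m). \tag{20}
$$
Lemma 3.1(ii) gives $\mathcal H(D,e^{-L_m})\ge c\,m^3\ln m$, where $L_m$ is a constant multiple of $m\ln m$. Since $D$ is a multiple of $C-C$, this proves (17). For $\lambda=0$, the assertion on the lower limit follows because $L_{m+1}/L_m$ is bounded. ∎

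For $d=2$ and $\lambda=0$, the exponent $3$ in (17) is exact. By [13], the Fourier coefficients of the elements of $K$, and hence of $C$, decay at a uniform exponential rate, so $\mathcal H(C,e^{-L})\le cL^3$. Thus $O(L^2)$ bits specify a reachable state to accuracy $e^{-L}$, whereas points of the convex hull require $L^{3-o(1)}$ bits.

The proof also limits linear model reduction. Let $\lambda=0$. Given a subspace $Y$ of dimension less than $m^2/2$, choose a unit vector $v\in V_m$ orthogonal to $Y$, and put $\psi=\langle v,\cdot\rangle$. Then (20) gives $|\psi|_D\ge m^{-cm}$. Hence, for $n\ge2$, no subspace of dimension $n$ approximates $K$ with error less than $\exp(-c\sqrt n\ln n)$. For the planar Stokes equations, by contrast, the error $\exp(-cn)$ is attainable for large $n$.

## 7 Conclusions

For the equations (2) with entire, nonaffine nonlinearity, convexity of reachable sets from small balls is governed by the order of the dissipation. Below order one, the time-$t$ map is a diffeomorphism onto an open subset of a Gevrey space, and Reißig's criterion applies unchanged. At order one, this remains true near constant states but not everywhere. Above order one, no admissible initial set has a convex reachable set, and a generic point of the closed convex hull lies on no trajectory at positive time. The last conclusion also holds for scalar reaction–diffusion equations under the hypotheses of Theorem 5.4, and for the periodic Navier–Stokes equations outside a null set of nonzero forcing amplitudes.

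We have not determined the exact set of states at which the convexity principle holds for $\alpha=1$, nor whether the exceptional set in Theorem 6.1 is empty.
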